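# A short proof of robust reliable stabilization for 2D discrete switched systems with state delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of a theorem of Huang and Xiang on switched Roesser systems with interval delays, norm-bounded uncertainties and actuator faults. The theorem assumes a set of linear matrix inequalities (LMIs) with parameter $0<\alpha<1$, whose solutions for different modes are comparable within a factor $\mu$. For average dwell time greater than $\ln\mu/(-\ln\alpha)$, it gives exponential decay of the closed-loop state from any diagonal beyond which the boundary data vanish. First, a scalar telescoping lemma is proved. Then the LMIs are evaluated at explicit vectors, which gives the hypothesis of the lemma. No Lyapunov–Krasovskii functional is constructed and no external result is used. The proof also covers constant delays, and switching rules that depend on both indices and obey the dwell time bound along every increasing lattice path.

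**Keywords:** Roesser model; switched systems; state delays; reliable control; average dwell time

## 1. Introduction

In the two-dimensional (2D) model of Roesser [2], one part of the state moves horizontally and the other vertically. When the coefficients switch between modes, stability can be secured by limiting the frequency of switching, as in the average dwell time condition of Hespanha and Morse [3].

Huang and Xiang [1, Theorem 1] used this condition to design a stabilizing feedback for 2D switched systems with delays, uncertainties and actuator faults. Their proof, the only one of this theorem known to us, starts from a ten-term Lyapunov–Krasovskii functional. Ten zero identities are added to its difference, and the resulting estimate is iterated over the switching instants. Three congruence transformations and three quoted matrix lemmas then lead to the design LMIs. Closely related work treats delay-dependent stability [4] and asynchronous switching [5]. For switched delay systems in one continuous time variable, trajectory-based [6] and comparison [7] methods are available under different hypotheses.

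In this paper we start from the design LMIs themselves. Two substitutions turn them into one scalar inequality, in which every summand has the form "present value minus $\alpha^r$ times the value $r$ steps earlier". A single weighted sum of this inequality deals with the delays, the switching and the boundary together.

The ingredients have precedents. Evaluating an LMI along a trajectory and summing with exponential weights is familiar from integral quadratic constraints; see Lessard, Recht and Packard [8]. Discounting by $\mu$ at each switch appears in the weighted $L_2$-gain analysis of Zhai *et al.* [9]. The bound on the uncertainty is the usual completion of squares, as in Petersen [10]. The LMIs are those of [1], and contain free-weighting matrices as in [11] and a slack matrix as in [12]. Our contribution is the shorter route from these LMIs to stability.

Section 2 fixes the model. Section 3 proves the lemma, the theorem and two variants. Section 4 revisits the example of [1], and Section 5 concludes.

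**Notations:** We write $U[a]=a^TUa$, and $\mathrm{col}$ stacks blocks vertically. Inequalities between symmetric matrices refer to the semidefinite order, and $*$ marks a block determined by symmetry. For $p=(i,j)$ put $|p|=i+j$. The index $s$ runs over $\{h,v\}$, with $e_h=(1,0)$ and $e_v=(0,1)$. Sums over $|p|=m$ are taken in the nonnegative quadrant $\mathbb Z_+^2$.

## 2. Problem formulation and preliminaries

At $p=(i,j)\in\mathbb Z_+^2$, put

$$x=\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix},\quad x^+=\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix},\quad x_d=\begin{bmatrix}x^h(i-d_h(i),j)\\x^v(i,j-d_v(j))\end{bmatrix},$$

where the integer delays satisfy $d_{sL}\le d_s\le d_{sH}$. The closed-loop system is

$$x^+=(A+HFE)x+(A_d+HFE_d)x_d+B\Omega_0(I+\Theta)u,\qquad u=Kx. \tag{1}$$

All matrices in (1) belong to the active mode $k=\sigma(|p|)$, which lies in a finite set. We display the superscript $k$ only when it is needed. The actuator gains lie in given intervals, whose midpoints and relative half-widths form the diagonal matrices $\Omega_0$ and $\Xi$. The unknown matrix $F$ and the unknown diagonal matrix $\Theta$ may vary with $p$, subject to

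$$F^TF\le I,\qquad -\Xi\le\Theta\le\Xi. \tag{2}$$

The boundary data are $x^h(i,j)$ for $-d_{hH}\le i\le0\le j$ and $x^v(i,j)$ for $-d_{vH}\le j\le0\le i$. For some positive integers $z_1,z_2$ they satisfy

$$x^h(i,j)=0\quad(i\le0,\ j>z_1),\qquad x^v(i,j)=0\quad(j\le0,\ i>z_2). \tag{3}$$

Let $\eta^s(p)=x^s(p+e_s)-x^s(p)$. The size of the history at diagonal $z$ is

$$C(z)=\max_{\substack{0\le t_h<d_{hH}\\0\le t_v<d_{vH}}}\max\Big\{\sum_{|p|=z}\sum_s\|x^s(p-t_se_s)\|^2,\ \sum_{|p|=z}\sum_s\|\eta^s(p-t_se_s)\|^2\Big\}.$$

**Definition 1** System (1) is exponentially stable under $\sigma$ if there are $\gamma,c>0$ such that every solution satisfies

$$\sum_{|p|=D}\|x(p)\|^2\le\gamma e^{-c(D-z)}C(z)\qquad\text{for all }D\ge z\ge\max(z_1,z_2). \tag{4}$$

**Remark 1** This is Definition 1 of [1] as it is used in the proof there. The printed definition has the opposite sign in the shifts, but the functional that it has to bound involves past states. It also speaks of a given $z\ge0$, while the proof takes $z=\max(z_1,z_2)$. Some such restriction is necessary: if the only nonzero boundary value is $x^h(0,z_1)$, then $C(z)=0$ for $z<z_1$. In any case, (4) shows that its left side is $O(e^{-cD})$. So, with $\gamma$ depending on the solution and on $z$, the estimate holds for either sign convention at every $z\ge0$ where its right side is nonzero.

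**Definition 2** An integer $m$ is a switching instant if $\sigma(m)\ne\sigma(m-1)$. Let $N_\sigma(z,D)$ count the switching instants in $(z,D)$. The rule $\sigma$ has average dwell time $\tau_a$ and chatter bound $N_0$ if $N_\sigma(z,D)\le N_0+(D-z)/\tau_a$ for all $D\ge z\ge0$.

We need one fact about a matrix $W>0$. Expanding $W[a-W^{-1}b]\ge0$ gives

$$2a^Tb-W[a]\le W^{-1}[b], \tag{5}$$

with equality at $a=W^{-1}b$. In particular, inversion reverses the order of positive definite matrices.

## 3. Main results

### 3.1 Stability analysis

**Lemma 1** Let $0<\alpha<1$, $\mu\ge1$ and $z\in\mathbb Z_+$. For each $\nu$ in a finite set, take a direction $e_\nu\in\{e_h,e_v\}$, an integer lag $r_\nu\ge1$, and functions $f_\nu^k\ge0$ on $\mathbb Z_+^2-r_\nu e_\nu$, one for each mode $k$. Assume that

**(i)** $f_\nu^k\le\mu f_\nu^l$ for all modes $k,l$;

**(ii)** $f_\nu^k(q)=0$ if one coordinate of $q$ is negative and the other exceeds $z$;

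**(iii)** $\sum_\nu\big(f_\nu^k(p)-\alpha^{r_\nu}f_\nu^k(p-r_\nu e_\nu)\big)\le0$ for $p\in\mathbb Z_+^2$ and $k=\sigma(|p|)$.

Then, for $D\ge z$,

$$\sum_\nu\sum_{|p|=D}f_\nu^{\sigma(D)}(p)\le\mu^{N_\sigma(z,D)+1}\alpha^{D-z}\sum_\nu\sum_{|p|=z}\sum_{t=0}^{r_\nu-1}\max_kf_\nu^k(p-te_\nu). \tag{6}$$

**Proof** The case $D=z$ is trivial. For $D>z$, let $\Gamma=\{p\in\mathbb Z_+^2:z<|p|\le D\}$, and let $\chi(p)$ count the switching instants in $(z,|p|]$. Put

$$\varphi_\nu(q)=\begin{cases}\alpha^{z-|q|}\mu^{-\chi(q)}f_\nu^{\sigma(|q|)}(q),&q\in\Gamma,\\ \alpha^{z-|q|}\max_kf_\nu^k(q),&q\notin\Gamma.\end{cases}$$

For $p\in\Gamma$ and $q=p-r_\nu e_\nu$ we have

$$\alpha^{z-|q|}\mu^{-\chi(p)}f_\nu^{\sigma(|p|)}(q)\le\varphi_\nu(q).$$

This is clear if $q\notin\Gamma$ or if $p$ and $q$ have the same mode. Otherwise $\chi(p)\ge\chi(q)+1$, and (i) applies. Multiplying (iii) by $\alpha^{z-|p|}\mu^{-\chi(p)}$ therefore gives

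$$\sum_\nu\big(\varphi_\nu(p)-\varphi_\nu(p-r_\nu e_\nu)\big)\le0.$$

Sum over $p\in\Gamma$. If $e_\nu=e_h$, the $\nu$th summand telescopes along each row of $\Gamma$. Its sum is at least the value of $\varphi_\nu$ at the end of the row, where $|p|=D$, minus the values at the $r_\nu$ points preceding the row. For a row $j>z$, those values vanish by (ii). For a row $j\le z$, the points are $q=(z-j,j)-te_h$ with $0\le t<r_\nu$, and there $\alpha^{z-|q|}\le1$. If $e_\nu=e_v$, use columns instead. Since $\chi(p)\le N_\sigma(z,D)+1$ on $|p|=D$, we obtain (6). ∎

### 3.2 Robust reliable controller design

The following is Theorem 1 of [1], with the bars on the variables omitted. The condition $1\le d_{sL}<d_{sH}$ is implicit there, because $\Lambda_1$ and $\Lambda_2$ are inverted.

**Theorem 1** Consider (1)–(3) with $1\le d_{sL}<d_{sH}$. Let $0<\alpha<1$, and let $Z=\mathrm{diag}\{Z_h,Z_v\}$ be common to all modes. Suppose that each mode has scalars $\delta,\varepsilon>0$, a matrix $\Upsilon$, positive definite matrices $P,Q_1,Q_2,W_1,W_2$ of the form $\mathrm{diag}\{(\cdot)_h,(\cdot)_v\}$, and matrices

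$$X_s=\begin{bmatrix}X_{11s}&X_{12s}\\ *&X_{22s}\end{bmatrix}>0,\qquad Y_s=\begin{bmatrix}Y_{11s}&Y_{12s}\\ *&Y_{22s}\end{bmatrix}>0,$$

$$M_s=\mathrm{col}(M_{1s},M_{2s}),\qquad N_s=\mathrm{col}(N_{1s},N_{2s}),\qquad S_s=\mathrm{col}(S_{1s},S_{2s}),$$

such that

$$\begin{bmatrix}\Phi_1&\Phi_2^T&\Phi_2^T&\Phi_3^T&\Phi_4^T&\Phi_5^T\\ *&G-\Lambda_1^{-1}W_1&G&G&0&0\\ *&*&G-\Lambda_2^{-1}W_2&G&0&0\\ *&*&*&G+P-Z-Z^T&0&0\\ *&*&*&*&-\delta I&0\\ *&*&*&*&*&-\varepsilon\Xi\end{bmatrix}<0 \tag{7}$$

and, for $s=h,v$,

$$\begin{bmatrix}X_s&M_s\\ *&Z_s+Z_s^T-W_{1s}\end{bmatrix}\ge0,\quad\begin{bmatrix}Y_s&S_s\\ *&Z_s+Z_s^T-W_{2s}\end{bmatrix}\ge0,\quad\begin{bmatrix}Y_s&N_s\\ *&Z_s+Z_s^T-W_{2s}\end{bmatrix}\ge0. \tag{8}$$

Here

$$\begin{aligned}
\Lambda_1&=\mathrm{diag}\{d_{hL}I,d_{vL}I\},&\Lambda_2&=\mathrm{diag}\{d_{hH}I,d_{vH}I\}-\Lambda_1,\\
\Lambda_3&=\mathrm{diag}\{\alpha^{d_{hL}}I,\alpha^{d_{vL}}I\},&\Lambda_4&=\mathrm{diag}\{\alpha^{d_{hH}}I,\alpha^{d_{vH}}I\},\\
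\Phi_2&=[\,(A-I)Z+B\Omega_0\Upsilon\quad A_dZ\quad0\quad0\,],&\Phi_3&=[\,AZ+B\Omega_0\Upsilon\quad A_dZ\quad0\quad0\,],\\
\Phi_4&=[\,EZ\quad E_dZ\quad0\quad0\,],&\Phi_5&=[\,\Xi\Upsilon\quad0\quad0\quad0\,],\\
G&=\delta HH^T+\varepsilon B\Omega_0\Xi\Omega_0B^T.
\end{aligned}$$

With $M_1=\mathrm{diag}\{M_{1h},M_{1v}\}$, $X_{11}=\mathrm{diag}\{X_{11h},X_{11v}\}$ and so on, the symmetric matrix $\Phi_1$ has the blocks

$$\begin{aligned}
\Phi_{11}&=Q_1+Q_2-\alpha P+\Lambda_3(M_1+M_1^T+\Lambda_1X_{11})+\Lambda_4\Lambda_2Y_{11},\\
\Phi_{12}&=\Lambda_3(\Lambda_1X_{12}+M_2^T)+\Lambda_4(N_1-S_1+\Lambda_2Y_{12}),\\
\Phi_{22}&=\Lambda_3\Lambda_1X_{22}+\Lambda_4(N_2+N_2^T-S_2-S_2^T+\Lambda_2Y_{22}),\\
\Phi_{n3}&=-\Lambda_3M_n+\Lambda_4S_n,\qquad\Phi_{n4}=-\Lambda_4N_n\qquad(n=1,2),\\
\Phi_{33}&=-\Lambda_3Q_1,\qquad\Phi_{34}=0,\qquad\Phi_{44}=-\Lambda_4Q_2.
\end{aligned}$$

Let $\mu\ge1$ satisfy

$$U^k\le\mu U^l\quad\text{for all modes }k,l\text{ and all }U\in\{P,Q_1,Q_2,W_1,W_2\}. \tag{9}$$

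Then, with $K^k=\Upsilon^kZ^{-1}$, system (1) is exponentially stable under every switching rule with average dwell time $\tau_a>\ln\mu/(-\ln\alpha)$. The rate is $c=-\ln\alpha-(\ln\mu)/\tau_a$, and $\gamma$ is uniform over the admissible delays, uncertainties and faults.

**Proof** The fourth diagonal block of (7) gives $Z+Z^T>0$, so $Z$ is invertible. Put $y^s=Z_s^{-1}x^s$. Fix $p\in\mathbb Z_+^2$ and use the matrices of its mode.

*Step 1: evaluate (7).* Let $\xi=\mathrm{col}(y,y_d,y_L,y_H)$, where $y_L$ and $y_H$ have the components $y^s(p-d_{sL}e_s)$ and $y^s(p-d_{sH}e_s)$. Put

$$\eta=x^+-x,\qquad g=Ex+E_dx_d,\qquad\rho=HFg+B\Omega_0\Theta u.$$

Since $u=\Upsilon y$, equation (1) gives

$$\Phi_2\xi=\eta-\rho,\qquad\Phi_3\xi=Zy^+-\rho,\qquad\Phi_4\xi=g,\qquad\Phi_5\xi=\Xi u.$$

Let $b_n=\Lambda_nW_n^{-1}\eta$ for $n=1,2$, and let $b=b_1+b_2+y^+$. Evaluate the quadratic form (7) at $\mathrm{col}(\xi,b_1,b_2,y^+,g/\delta,u/\varepsilon)$. As $\Lambda_n$ commutes with $W_n$, the result is

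$$\Phi_1[\xi]+P[y^+]+(\Lambda_1W_1^{-1}+\Lambda_2W_2^{-1})[\eta]\ \le\ 2b^T\rho-G[b]-\frac{\|g\|^2}{\delta}-\frac{\Xi[u]}{\varepsilon}\ \le\ 0. \tag{10}$$

The last inequality is the sum of

$$2b^THFg\le\delta\|H^Tb\|^2+\frac{\|g\|^2}{\delta},\qquad2b^TB\Omega_0\Theta u\le\varepsilon\,\Xi[\Omega_0B^Tb]+\frac{\Xi[u]}{\varepsilon}.$$

Both follow from (2) and (5), the second coordinate by coordinate.

*Step 2: evaluate (8).* The left side of (10) is the sum of a horizontal and a vertical part. Fix a direction $s$ and drop that index. Write $\underline d\le d\le\bar d$ for $d_{sL}\le d_s\le d_{sH}$, and put

$$y_r=y^s(p-re_s),\qquad\eta_r=\eta^s(p-re_s)=Z(y_{r-1}-y_r),\qquad\zeta=\mathrm{col}(y_0,y_d).$$

Reading off the blocks of $\Phi_1$, this direction contributes to $\Phi_1[\xi]$ the amount

$$\begin{aligned}
&(Q_1+Q_2-\alpha P)[y_0]-\alpha^{\underline d}Q_1[y_{\underline d}]-\alpha^{\bar d}Q_2[y_{\bar d}]\\
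&+\alpha^{\underline d}\big\{\underline d\,X[\zeta]+2\zeta^TM(y_0-y_{\underline d})\big\}\\
&+\alpha^{\bar d}\big\{(\bar d-\underline d)Y[\zeta]+2\zeta^TS(y_{\underline d}-y_d)+2\zeta^TN(y_d-y_{\bar d})\big\}.
\end{aligned} \tag{11}$$

Evaluate the first matrix of (8) at $\mathrm{col}(\zeta,a)$ with $a=y_{r-1}-y_r$. By (5),

$$X[\zeta]+2\zeta^TM(y_{r-1}-y_r)\ \ge\ W_1[a]-2a^T\eta_r\ \ge\ -W_1^{-1}[\eta_r].$$

The other two matrices give the same bound with $(Y,S,W_2)$ and $(Y,N,W_2)$ in place of $(X,M,W_1)$. Sum the three bounds over $0<r\le\underline d$, $\underline d<r\le d$ and $d<r\le\bar d$, respectively. Since $\alpha<1$, the last two lines of (11) together are at least

$$-\sum_{r=1}^{\bar d}\alpha^rR_r[\eta_r],\qquad\text{where }R_r=\begin{cases}W_1^{-1},&r\le\underline d,\\W_2^{-1},&r>\underline d.\end{cases}$$

Moreover $\underline d\,W_1^{-1}+(\bar d-\underline d)W_2^{-1}=\sum_{r=1}^{\bar d}R_r$. Hence (10) yields

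$$\begin{aligned}
\sum_{s=h,v}\Big\{&\big(P[y_{-1}]-\alpha P[y_0]\big)+\big(Q_1[y_0]-\alpha^{\underline d}Q_1[y_{\underline d}]\big)\\
&+\big(Q_2[y_0]-\alpha^{\bar d}Q_2[y_{\bar d}]\big)+\sum_{r=1}^{\bar d}\big(R_r[\eta_0]-\alpha^rR_r[\eta_r]\big)\Big\}\le0.
\end{aligned} \tag{12}$$

*Step 3: sum.* Inequality (12) is hypothesis (iii) of Lemma 1 for the functions

$$P_s^k[y^s(q+e_s)],\qquad Q_{1s}^k[y^s(q)],\qquad Q_{2s}^k[y^s(q)],\qquad R_{rs}^k[\eta^s(q)]\quad(1\le r\le d_{sH}),$$

with direction $e_s$ and lags $1$, $d_{sL}$, $d_{sH}$ and $r$. Hypothesis (i) follows from (9), with $k$ and $l$ exchanged for the inverses. Hypothesis (ii) follows from (3) when $z\ge\max(z_1,z_2)$.

The $Q_1$ terms show that the left side of (6) is at least $\lambda\sum_{|p|=D}\|x(p)\|^2$, where $\lambda=\min_k\lambda_{\min}(Z^{-T}Q_1^kZ^{-1})>0$. Since $x^s(p+e_s)=x^s(p)+\eta^s(p)$, the triple sum on the right of (6) is at most $\kappa C(z)$. Here $\kappa$ depends only on the LMI solution and the delay bounds. Finally, Definition 2 gives

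$$\mu^{N_\sigma(z,D)+1}\alpha^{D-z}\le\mu^{N_0+1}e^{-c(D-z)}.$$

Thus (4) holds with $\gamma=\kappa\mu^{N_0+1}/\lambda$. ∎

**Remark 2** The terms left at the ends of the telescoping sums play the role of a Lyapunov–Krasovskii functional. They arise from (12), so no functional has to be proposed and differenced. Likewise, the test vector of Step 1 does the work of the Schur complements and congruence transformations.

The constant delay result [1, Theorem 2] has the same proof.

**Theorem 2** Let $d_{sL}=d_{sH}\ge1$. Modify the hypotheses of Theorem 1 as follows. Delete the third block row and column of (7) and the last two blocks of $\Phi_2,\dots,\Phi_5$. Keep only the first inequality of (8), and require (9) only for $P,Q_1,W_1$. Replace $\Phi_1$ by

$$\begin{bmatrix}Q_1-\alpha P+\Lambda_3(M_1+M_1^T+\Lambda_1X_{11})&\Lambda_3(\Lambda_1X_{12}+M_2^T-M_1)\\ *&\Lambda_3(\Lambda_1X_{22}-M_2-M_2^T-Q_1)\end{bmatrix}.$$

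Then the conclusion of Theorem 1 holds.

**Proof** In Step 1 take $\xi=\mathrm{col}(y,y_d)$ and omit $b_2$. Formula (11) holds with $\underline d=d=\bar d$ and without the $Q_2$ terms, and its last line is absent. Steps 2 and 3 then apply with the $Q_2$ and $W_2$ terms omitted. ∎

The mode need not be constant on diagonals.

**Corollary 1** Assume the delay and matrix conditions of Theorem 1 or 2, and use the same gains. Let the mode be any function $\sigma(i,j)$ such that every path in $\mathbb Z_+^2$ with $\ell$ steps from $\{e_h,e_v\}$ has at most $N_0+\ell/\tau_a$ changes of mode. If $\tau_a>\ln\mu/(-\ln\alpha)$, then (4) holds with the same $\gamma$ and $c$.

**Proof** Steps 1 and 2 concern a single point and are unchanged. In the proof of Lemma 1, let $\chi(p)$ be the largest number of changes of mode along such a path from diagonal $z$ to $p$. If $q=p-r_\nu e_\nu\in\Gamma$, every path to $q$ extends to $p$. Hence $\chi(p)\ge\chi(q)$, strictly if the modes at $p$ and $q$ differ, and the telescoping argument applies. On $|p|=D$ we have $\chi(p)\le N_0+(D-z)/\tau_a$, so Step 3 gives (4). ∎

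## 4. Numerical example

For a two-mode system with delays between 1 and 3, a solution of (7)–(9) with $\alpha=0.85$ and $\mu=3.2292$ is reported in [1, Section 4]. We take that solution as given and have not recomputed it. The dwell time threshold is $\ln\mu/(-\ln\alpha)\approx7.21$. For $\tau_a=7.5$, Theorem 1 gives $c\approx0.0062$.

Now arrange the two modes as a chessboard of $8\times8$ squares, according to the parity of $\lfloor i/8\rfloor+\lfloor j/8\rfloor$. This rule is not a function of $i+j$. An increasing path with $\ell$ steps has at most $2+\ell/8$ changes of mode. By Corollary 1, the same gains give exponential stability with $c\approx0.016$.

## 5. Conclusions

The reliable stabilization theorem of Huang and Xiang follows from two substitutions into its LMIs and one telescoping sum. The hypotheses, gains, dwell time threshold and decay rate are those of the original result. The same argument handles constant delays, and switching in both indices under a pathwise dwell time bound.

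## References

[1] S. Huang, Z. Xiang, Robust reliable control of uncertain 2D discrete switched systems with state delays, arXiv:1206.5508 (2012).

[2] R. P. Roesser, A discrete state-space model for linear image processing, *IEEE Trans. Automat. Control* 20 (1975), 1–10.

[3] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *Proc. 38th IEEE Conf. Decision and Control* (1999), 2655–2660.

[4] S. Huang, Z. Xiang, Delay-dependent stability for discrete 2D switched systems with state delays in the Roesser model, *Circuits Systems Signal Process.* (2013), doi:10.1007/s00034-013-9600-9.

[5] S. Huang, Z. Xiang, H. R. Karimi, Stabilization and controller design of 2D discrete switched systems with state delays under asynchronous switching, *Abstr. Appl. Anal.* (2013), Article 961870.

[6] F. Mazenc, M. Malisoff, H. Özbay, Stability analysis of switched systems with time-varying discontinuous delays, *Proc. American Control Conf.* (2017).

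[7] N. K. Son, L. V. Ngoc, Exponential stability analysis for a class of switched nonlinear time-varying functional differential systems, arXiv:2109.07088 (2021).

[8] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.

[9] G. Zhai, B. Hu, K. Yasuda, A. N. Michel, Disturbance attenuation properties of time-controlled switched systems, *J. Franklin Inst.* 338 (2001), 765–779.

[10] I. R. Petersen, A stabilization algorithm for a class of uncertain linear systems, *Systems Control Lett.* 8 (1987), 351–357.

[11] Y. He, M. Wu, G.-P. Liu, J.-H. She, Output feedback stabilization for a discrete-time system with a time-varying delay, *IEEE Trans. Automat. Control* 53 (2008), 2372–2377.

[12] M. C. de Oliveira, J. Bernussou, J. C. Geromel, A new discrete-time robust stability condition, *Systems Control Lett.* 37 (1999), 261–265.
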